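# Oversimplified Joint MLEs Recover the True Attributes of Large-Scale Structured Latent Attribute Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured latent attribute models (SLAMs) with many attributes are often fitted in their two-parameter (DINA) form, even when the items do not follow it. A joint maximum likelihood estimator (MLE) may give any profile to any subject, so it can compensate for a wrong item model by redefining the attributes. Existing consistency theory excludes this by assumption. We prove that redefinition brings no asymptotic gain when the attributes are numerous and the items are spread over many attribute pairs. For independent attributes and arbitrary monotone items, we give a necessary and sufficient condition for all approximate two-parameter joint MLEs to be consistent. Random Q-matrices satisfy it without any single-attribute items, and the numbers of subjects and items need only grow faster than the number of attributes. The proof rests on a general bound for misspecified joint likelihoods. The bound also determines what is estimated in examples with continuous traits or a general ability. In the latter case the fit can fail, and we show that stratifying by total score restores consistency.

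## 1 Introduction

**Fitting a Simple Model to Complex Items.** A SLAM explains the responses of $N$ subjects to $J$ items by $K$ binary attributes. A binary matrix $\mathbf Q$ lists the attributes behind each item, and a binary matrix $\mathbf A$ holds the subjects' profiles. Multi-parameter SLAMs let an item depend on its attributes in a general way (de la Torre, 2011). The two-parameter model (Junker and Sijtsma, 2001) records only whether all of them are mastered. Its simplicity makes it the practical choice for large $K$. For instance, Liu, Xu and Gu (2026) adopt it as a working model to diagnose language models on 28 attributes.

Such a diagnosis is meaningful only if the fitted attributes are the true ones. The joint MLE searches over all $2^{NK}$ profile matrices. If many items reward "skill 1 or skill 2", it may well create a column for that disjunction and abandon one of the skills.

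**What Is Known about Oversimplification.** Gu and Xu (2023) raised this question and gave two conditional answers. Their Theorem 3 gives consistency when the true model is asymptotically two-parameter. Their Theorem 2 assumes that the true $(\mathbf Q,\mathbf A)$ nearly minimizes the Kullback–Leibler divergence on the multi-attribute items among all two-parameter structures. That assumption already says that redefining the attributes does not pay. Both theorems also need single-attribute items and all $2^K$ profiles in the sample.

Other robustness results take part of the latent structure as known. Wang and Douglas (2015), Ma, de la Torre and Xu (2023), and Cui, Liu and Xu (2025) classify subjects with a given $\mathbf Q$. Li, Ma and Xu (2022) show that a misspecified main-effects regression on *known* independent attributes selects the correct row of $\mathbf Q$. They leave open the consistency of their method when the attributes are latent.

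**Our Contributions.**

1. For spread designs, independent attributes and arbitrary monotone items, we characterize when the two-parameter fit recovers $\mathbf A$ (Theorem 1). The condition is computed from the true items and involves no optimization over profile matrices. For a random $\mathbf Q$, consistency holds once $K$, $J/K$ and $N/K$ diverge, even if every item is disjunctive (Corollary 1). Large $K$ is the source of this robustness: a mixture of items that is harmless for large $K$ defeats the estimator at $K=2$ (Proposition 1).
2. We show that no profile matrix fits better, asymptotically, than item-wise rules in which each fitted attribute reads one true trait (Theorem 2). This holds for discrete or continuous traits and for a broad class of working models.
3. We prove that a second screening stage recovers the true $\mathbf Q$. We also treat continuous traits, a question posed in the discussion of Gu and Xu (2023), and attributes that depend on a general ability.

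Section 2 describes the true and working models. Section 3 states the main results, Section 4 develops their consequences, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Setup of True and Working Models

**General Formulation and Concrete Examples.** Subject $i\in[N]$ has traits $u_{i1},\dots,u_{iK}$ in standard Borel spaces. All $u_{ik}$ are independent, but their laws may depend on $i$ and $k$. By conditioning, this includes traits that are independent given a subject's general abilities. Item $j$ has a nonempty support $S_j\subseteq[K]$, and $q_{jk}=\mathbb 1\{k\in S_j\}$. Given the traits, the responses are independent with
$$r_{ij}\sim\text{Bernoulli}\big(\theta_j(u_{i,S_j})\big).$$
In a SLAM the traits are binary, and we write them as $\mathbf A=(a_{ik})$.

A *fit* consists of a matrix $\mathbf B\in\{0,1\}^{N\times K'}$ and, for each item, a selection $T_j$ of columns and a function $g_j$ in a fixed class $\mathcal G$. The item reads a value $y_{ij}$ from its columns, and its fitted probability is $g_j(y_{ij})$.

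**Example 1 (Two-Parameter Working Model).** Here $T_j$ is any subset of $[K']$, with no bound on its size. We set $y_{ij}=\prod_{m\in T_j}b_{im}$ and require $0\le g_j(0)\le g_j(1)\le1$. This is the model fitted by Gu and Xu (2023), with the order constraint closed.

**Example 2 (Bounded Working Models).** Fix $t\ge 1$ and $\kappa>0$. Here $T_j\in[K']^t$, with repetitions allowed, and $y_{ij}=(b_{im})_{m\in T_j}$. The class $\mathcal G$ is any nonempty set of maps $\{0,1\}^t\to[\kappa,1-\kappa]$. Main-effects models with any link and models with truncated interactions are of this kind.

**Connections with Other Misspecification Theory.** A misspecified MLE typically approaches a Kullback–Leibler projection (White, 1982), and Choi and Wolfe (2014) prove a version of this for blockmodels. Such results do not say what the latent variables of the projection mean. Closer in spirit are Li and Duan (1989), who show that regression with a wrong link can still find the right direction. Sparsity is also known to identify latent coordinates when the observed tasks are represented exactly (Lachapelle et al., 2023; *Disentanglement from Nonlinear Task Sparsity*, 2026). In our setting the approximation error need not vanish.

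## 3 Oversimplified Joint MLE and Its Statistical Properties

**Definition of the Estimator.** Put $\ell(r,p)=r\log p+(1-r)\log(1-p)$ and
$$\mathcal L=\frac1{NJ}\sum_{i,j}\ell\big(r_{ij},g_j(y_{ij})\big).$$
An *approximate joint MLE* is a fit with $\mathcal L\ge\sup\mathcal L-o_P(1)$. Exact maximizers are included. We denote its profile matrix by $\widehat{\mathbf B}$. Except in Theorem 2 we take $K'=K$ and measure error by
$$\operatorname{err}(\mathbf B,\mathbf A)=\min_{\pi}\frac1{NK}\sum_{i,k}\mathbb 1\{b_{i,\pi(k)}\ne a_{ik}\},$$
where $\pi$ ranges over permutations.

**Remark 1 (Stability).** In Example 1, *shrinking* $g$ to $(1-\kappa)g+\kappa(1-g)$ puts its values in $[\kappa,1-\kappa]$ and lowers each $\ell$ by at most $-\log(1-\kappa)$. Let $\kappa\to0$ slowly. It follows that $\widehat{\mathbf B}$ remains the profile matrix of an approximate joint MLE if $o_P(NJ)$ responses are altered or $o_P(J)$ items are deleted.

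**Consistency under Oversimplification.** Unless stated otherwise, $N,J,K\to\infty$, while $s$, $C\ge1$ and $\delta\in(0,1/2]$ are constants. Write $D=J/K$.

**Assumption 1 (Spread Design).** Every $|S_j|\le s$. Each trait belongs to at most $CD$ supports. Each pair of traits belongs to at most $\lambda$ supports, where $1\le\lambda=o(D)$.

**Assumption 2 (Monotone SLAM).** The $a_{ik}$ are independent Bernoulli$(p_k)$ variables with $\delta\le p_k\le1-\delta$. Each $\theta_j$ is nondecreasing in every attribute.

Assumption 1 says that no pair of attributes accounts for a fixed share of a typical attribute's items. Single-attribute items are allowed but not required. Assumption 2 imposes no functional form and no closeness to the two-parameter model.

For $U\subseteq S_j$, let $I_j(U)$ be the mutual information between $r_{ij}$ and $\prod_{k\in U}a_{ik}$. For $\mathcal K\subseteq[K]$, define
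$$\Delta_j(\mathcal K)=\max_{U\subseteq S_j}I_j(U)-\max_{U\subseteq S_j\setminus\mathcal K}I_j(U).$$
This is what item $j$ would lose in a two-parameter regression on the *known* attributes if those in $\mathcal K$ were withheld.

**Theorem 1 (Consistency of the Oversimplified Joint MLE).** *Suppose Assumptions 1 and 2 hold and $N/K\to\infty$. Every approximate two-parameter joint MLE satisfies $\operatorname{err}(\widehat{\mathbf B},\mathbf A)=o_P(1)$ if and only if*
$$\liminf\ \min_{|\mathcal K|\ge\tau K}\ \frac1J\sum_{j=1}^J\Delta_j(\mathcal K)>0\qquad\text{for every }\tau\in(0,1).\tag{1}$$

Thus the only obstacle is a positive fraction of attributes that the working model could do without.

Call item $j$ *informative* if $\theta_j(\mathbf 1)-\theta_j(\mathbf 0)\ge\delta$. Say that the design has *coverage* if, for each $\tau>0$, there is $c>0$ such that eventually every set of at least $\tau K$ attributes contains the supports of at least $cJ$ informative items. Coverage implies (1). Indeed, an informative item with $S_j\subseteq\mathcal K$ has $\Delta_j(\mathcal K)\ge I_j(S_j)\ge2\delta^{3s+2}$, by Pinsker's inequality. Coverage holds if each attribute has $\delta D$ informative single-attribute items. It also holds for random designs.

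**Corollary 1 (Random Q-Matrices).** *Take any $J$ monotone item response functions with at most $s$ arguments each, at least $\delta J$ of them informative. Independently across items, assign the arguments to distinct attributes chosen uniformly at random. Let the attributes follow Assumption 2. If $K$, $J/K$ and $N/K$ diverge, every approximate two-parameter joint MLE has $\operatorname{err}(\widehat{\mathbf B},\mathbf A)=o_P(1)$.*

**Remark 2.** The growth conditions leave little room. Suppose $J=O(K)$ and the $\theta_j$ stay away from 0 and 1. Then half of the attributes have boundedly many items, and no estimator is consistent. If $N\le K$, the matrix $b_{im}=\mathbb 1\{i\ne m\}$ fits any data perfectly in Example 1.

**Proposition 1 (Failure with Few Attributes).** *Let $K=2$ and $N,J\to\infty$, with independent attributes and $p_1=p_2=1/2$. Let $\theta_j=0.2+0.6f_j$, where $f_j$ is $a_1$, $a_2$ and $a_1\vee a_2$ for a quarter, a quarter and a half of the items. There is $c>0$ such that every approximate two-parameter joint MLE has $\operatorname{err}(\widehat{\mathbf B},\mathbf A)\ge c$ with probability tending to one.*

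By Corollary 1, the same mixture of items on many randomly assigned attributes gives consistency.

**A Bound for General Misspecified Joint Likelihoods.** We return to the general traits of Section 2. A map $h$ from $u_{i,S_j}$ to the range of $y_{ij}$ is *separable* if it can be computed from columns that each depend on a single trait in $S_j$. In Example 1, $h$ is the indicator of a *box* $\prod_{k\in S_j}R_k$, with arbitrary measurable sides. In Example 2, each of the $t$ coordinates of $h$ is a function of one trait.

A *rule* for item $j$ is a function $g\in\mathcal G$ together with separable maps $h_1,\dots,h_N$. Its *value* is
$$\frac1N\sum_i\mathbb E\,\ell\big(r_{ij},g(h_i(u_{i,S_j}))\big).$$
Let $V_j$ be the supremum of these values, and put $\bar V=J^{-1}\sum_jV_j$.

A *defect* is a nonrandom family of functions $v_{ij}(u_{i,S_j},y,g(y))\in[0,1]$, each 1-Lipschitz in its last argument. It is *controlled* if, for every $\epsilon>0$, there is $\gamma>0$ such that each rule with value at least $V_j-\gamma$ has $N^{-1}\sum_i\mathbb Ev_{ij}\le\epsilon$. Here $\gamma$ must not depend on $j,N,J,K$.

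**Theorem 2 (Mixing Traits Does Not Improve the Fit).** *Suppose Assumption 1 holds and $K'\le CK$. Use Example 1 with $N/K\to\infty$, or Example 2 with $N/\log K\to\infty$. For arbitrary measurable $\theta_j$:*

*(a) $\sup\mathcal L\le\bar V+o_P(1)$.*

*(b) For any controlled defect, every fit with $\mathcal L\ge\bar V-o_P(1)$ satisfies*
$$\frac1{NJ}\sum_{i,j}v_{ij}\big(u_{i,S_j},y_{ij},g_j(y_{ij})\big)=o_P(1).$$

**Remark 3.** Suppose the $V_j$ can all be attained, or approached arbitrarily closely, with one matrix whose entry $b_{ik}$ is a nonrandom function of $u_{ik}$. Shrinking and the law of large numbers over subjects then give $\sup\mathcal L\ge\bar V-o_P(1)$. In that case (b) applies to every approximate joint MLE.

**Corollary 2 (Bounded Working Models).** *In Theorem 2, use Example 2 and let $a_{ik}\sim\text{Bernoulli}(p_k)$. Suppose $\mathcal G$ is closed under complementing an argument and under fixing an argument at a constant. Then*
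$$\sup\mathcal L=\sup_{\mathbf B=\mathbf A}\mathcal L+o_P(1).$$
*Suppose also that $\theta_j^*$ maximizes the expected log-likelihood of item $j$ among the functions $g(a_{i,T})$, $g\in\mathcal G$, $T\in S_j^t$, and that near-maximizers approach $\theta^*_j$ in $L^1$, uniformly in $j,N,J,K$. Then every approximate joint MLE satisfies $(NJ)^{-1}\sum_{i,j}|g_j(y_{ij})-\theta_j^*(a_{i,S_j})|=o_P(1)$.*

So the latent fit has the same limit as the misspecified regression on the true attributes. Monotonicity is not needed here.

## 4 Two-Stage Estimation and Other Misspecifications

### 4.1 Recovering the True Q-Matrix

The sets $T_j$ need not estimate $S_j$, because the best conjunction for an item may omit some of its attributes. Gu and Xu (2023) proposed screening the items against the fitted attributes in a second stage. The covariance version of that idea is consistent.

**Corollary 3.** *Assume the hypotheses of Theorem 1 and (1). Suppose $\operatorname{Cov}(r_{ij},a_{ik})\ge\beta$ for all $k\in S_j$, with $\beta>0$ fixed. Set $\tilde q_{jm}=1$ exactly when the sample covariance of item $j$ and column $m$ of $\widehat{\mathbf B}$ exceeds $\beta/2$. After the permutation that matches $\widehat{\mathbf B}$ to $\mathbf A$, all but $o_P(J)$ rows of $\widetilde{\mathbf Q}$ equal those of $\mathbf Q$.*

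### 4.2 Continuous Traits and a General Ability

The next result identifies the limit of the two-parameter fit beyond Assumption 2.

**Theorem 3.** *Suppose Assumption 1 holds and $N/K\to\infty$. Let $a^*_{ik}$ be a nonrandom binary function of $u_{ik}$, with $p_{ik}=\mathbb P(a^*_{ik}=1)$ satisfying*
$$p_{ik}\ge\delta\ \text{ for all }i,k,\qquad \max_kp_{ik}\le1-\delta\ \text{ for at least }\delta N\text{ subjects}.\tag{2}$$
*Let $U_j\subseteq S_j$, with each trait in at least $\delta D$ of these sets. Suppose the boxes $h_i=\prod_{k\in U_j}a^*_{ik}$ attain $V_j$, and the defect $\mathbb 1\{y\ne\prod_{k\in U_j}a^*_{ik}\}$ is controlled. Then every approximate two-parameter joint MLE has $\operatorname{err}(\widehat{\mathbf B},\mathbf A^*)=o_P(1)$.*

Both examples below have one item for each ordered pair $(k,l)$ with $k\ne l$, and $N/K\to\infty$.

**Example 3 (Continuous Traits).** Let $u_{ik}$ be uniform on $[0,1]$ and $\theta_{(k,l)}=1/2+c(u_k+u_l-1)$, with $c>0$ small and fixed. The fitted attributes converge to $a^*_{ik}=\mathbb 1\{u_{ik}>1-x_c\}$, where $x_c\to(\sqrt5-1)/2$ as $c\to0$. Each fitted attribute dichotomizes one trait, with no rotation. The reported mastery rate of about 62% is an artifact of the working model.

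**Example 4 (A Halo Effect).** Let $a_{ik}$ have mean $1/2$ for half of the subjects and $1-\epsilon$ for the others, with $\epsilon>0$ small and fixed. Let $\theta_{(k,l)}$ be $0.8$ if $a_k=1$, be $0.8-\epsilon$ if $(a_k,a_l)=(0,1)$, and be $0.2$ otherwise. In the limit the first half is diagnosed correctly, and the second half is declared to master everything. Hence $\operatorname{err}(\widehat{\mathbf B},\mathbf A)\to\epsilon/2$ in probability.

A general ability can therefore bias the pooled fit. For higher-order models of the kind introduced by de la Torre and Douglas (2004), stratification removes the bias.

**Corollary 4 (Stratified Fit).** *Let $z_i$ be independent and uniform on $[0,1]$. Given these, let the $a_{ik}$ be independent Bernoulli$(p_k(z_i))$, with $\delta\le p_k\le1-\delta$ and $\delta\le p_k'\le1/\delta$. Assume monotone items, Assumption 1, coverage and $N/K\to\infty$. Split the subjects by total score into $G$ groups of equal size, up to rounding, and compute a two-parameter joint MLE in each. If $G\to\infty$ slowly enough, the average of the $G$ errors is $o_P(1)$.*

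*Suppose also that $\operatorname{Cov}(r_{ij},a_{ik}\mid z_i)\ge\beta$ for $k\in S_j$. Relabel each group so that its $\widetilde{\mathbf Q}$ agrees with that of the first group in as many rows as possible. Then the combined matrix has $\operatorname{err}(\widehat{\mathbf B},\mathbf A)=o_P(1)$.*

## 5 Discussion

A large number of attributes protects their meaning. A column that mixes two attributes can be tailored to only $o(D)$ items, whereas a true attribute serves order $D$ of them. Theorem 2 shows that more elaborate encodings cannot get around this. For test design, the results favor varying the attributes with which each attribute is measured.

The results are asymptotic, and the sunflower argument gives no useful numerical constants. They concern the fraction of wrong entries, whereas Gu and Xu (2023) bound the fraction of wrong profiles and also allow fixed $K$. They apply to any near-maximizer, but we do not prove that a particular algorithm finds one. Rates, exact recovery and computation under misspecification remain open.

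# Supplement: Technical Proofs

Section S.1 proves Theorem 2, and Section S.2 proves Theorems 1 and 3. Section S.3 treats the remaining statements, and Section S.4 proves two technical lemmas. We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. We repeatedly use $\sum_kI(\xi_k;X)\le I(\xi;X)$ for independent $\xi_k$.

## S.1 Proof of Theorem 2

A *payoff* for item $j$ is a family $\phi=(\phi_i)_{i\le N}$ of functions $\phi_i(u_{i,S_j},r,y)\in[0,1]$. Put
$$\operatorname{val}_j(\phi)=\frac1N\sum_i\sup_{h\text{ separable}}\mathbb E\,\phi_i\big(u_{i,S_j},r_{ij},h(u_{i,S_j})\big).$$

**Proposition S.1.** *Under the hypotheses of Theorem 2, let each item have a nonrandom list $\Phi_j$ of at most $M$ payoffs, with $M$ fixed. Then*
$$\max_{\mathbf B,\,(T_j),\,(\phi^j\in\Phi_j)}\ \frac1J\sum_j\Big[\frac1N\sum_i\phi^j_i(u_{i,S_j},r_{ij},y_{ij})-\operatorname{val}_j(\phi^j)\Big]\le o_P(1).\tag{S.1}$$

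The core of the proof is a statement about one subject. Call a family of nonempty subsets of $[K]$ a *$d$-batch* if each has size at most $s$, any two share at most one element, and each element lies in at most $d$ of them. A $d$-batch has at most $dK$ members.

**Lemma S.1.** *Given $s,t,C$ and $\alpha>0$, there is $d$ with the following property. Let $u=(u_1,\dots,u_K)$ have a product law $\mu=\otimes_k\mu_k$. Let $b\in\{0,1\}^{K'}$, with $K'\le CK$, and a finite-valued $X$ be jointly distributed with $u$ in any way. Let $(S_j)$ be a $d$-batch. Suppose $X$ determines sets $T_j\subseteq[K']$ of size at most $t$ and functions $\psi_j(u_{S_j},b_{T_j})\in[0,1]$. Define*
$$\psi_j^*=\sup_h\int\psi_j\big(u'_{S_j},h(u'_{S_j})\big)\,\mu(du'),$$
*where each coordinate of $h$ depends on one trait. Then*
$$\mathbb E\sum_j\big[\psi_j(u_{S_j},b_{T_j})-\psi_j^*\big]\le dK\Big(\alpha+\sqrt{3I(u;X)/K}\Big).$$

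**Outline of the proof.** Step 1 removes the response noise. Step 2 splits the test into batches. Step 3 shortens long conjunctions. Step 4 applies Lemma S.1 to obtain (S.1), and Step 5 deduces the theorem.

Add the zero payoff to each list, so that the maximum in (S.1) is nonnegative. Let $e^\omega$ bound the number of choices of $(T_j,\phi^j)$ for one item. In both examples we can take $\omega=o(N)$. Fix $\alpha\in(0,1)$. In Example 1 set $t=\lceil C/\alpha^2\rceil$. Take $d$ from Lemma S.1.

**Step 1.** The maximum is over at most $2^{NK'}e^{J\omega}=e^{o(NJ)}$ choices. Conditionally on the traits, Hoeffding's inequality and a union bound let us replace each payoff by its average over $r_{ij}$, at a uniform cost of $o_P(1)$. This leaves $\operatorname{val}_j$ unchanged. It now suffices to show that the expected maximum tends to zero.

**Step 2.** Assign the items greedily to $d$-batches. An item must avoid at most $s^2\lambda$ batches that contain an item sharing two traits with it. It must also avoid at most $sCD/d$ batches in which one of its traits already occurs $d$ times. Eventually $2sCD/d$ batches suffice.

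We bound the maximum separately in each batch. Choose a maximizer for the batch as a measurable function of the traits, and let $X_0$ list its $(T_j,\phi^j)$. Since subjects are independent,
$$\sum_iI(u_i;X_0)\le H(X_0)\le dK\omega.\tag{S.2}$$

**Step 3.** In Example 2 put $X_i=X_0$ and go to Step 4. In Example 1 we use a greedy encoding in the style of Kleitman and Winston (1982).

Fix $i$, and declare all items of the batch live. While some column $m$ has $b_{im}=0$ and lies in $T_j$ for more than $d/\alpha$ live items, add the first such $m$ to a set $\Gamma_i$ and declare those items dead. Then $|\Gamma_i|\le\alpha K$, so
$$H(\Gamma_i)\le\alpha K\log(eC/\alpha).\tag{S.3}$$

Put $X_i=(X_0,\Gamma_i)$. This determines the dead items, and they have $y_{ij}=0$. It also determines the columns used by more than $d/\alpha$ live items, and these have $b_{im}=1$. Delete those columns from the sets $T_j$ of the live items. The shortened sets give the same $y_{ij}$ and have total size at most $CKd/\alpha$. At most $\alpha dK$ of them have size above $t$. Replace the payoffs of those items by zero, at a cost of at most $\alpha dK$. These items and the dead items now need no columns.

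**Step 4.** Apply Lemma S.1 to each subject, with $X=X_i$ and with $\psi_j$ the payoff as a function of the traits and the remaining columns. Substituting single-trait functions for these columns gives a separable map, as does the constant $y=0$. So $\psi_j^*$ is at most the $i$th supremum in $\operatorname{val}_j(\phi^j)$.

Average over $i$, using (S.2), (S.3) and Jensen's inequality. Then sum over the batches. The expected maximum is at most
$$2sC\Big(2\alpha+\sqrt{3d\omega/N+3\alpha\log(eC/\alpha)}\Big).$$
Letting $N\to\infty$ and then $\alpha\to0$ proves Proposition S.1.

**Step 5.** Fix $\epsilon$ and a corresponding $\gamma\le1$ for the defect. There is a finite set $\mathcal G_0\subseteq\mathcal G$ of functions with values in $(0,1)$ such that each $g\in\mathcal G$ has some $g'\in\mathcal G_0$ with
$$|g-g'|\le\epsilon,\qquad\ell(r,g'(y))\ge\ell(r,g(y))-\gamma\epsilon.$$
In Example 1, shrink and round to a grid. In Example 2, take a net.

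Apply Proposition S.1, after rescaling, to the payoffs $\ell(r,g'(y))+\gamma v_{ij}(u,y,g'(y))$. Each has $\operatorname{val}_j\le V_j+\gamma\epsilon$, because a rule either has mean defect at most $\epsilon$ or has value below $V_j-\gamma$. Let $\bar v$ be the average defect of a fit. Uniformly over fits,
$$\mathcal L+\gamma\bar v\le\bar V+3\gamma\epsilon+o_P(1).$$
Taking $v=0$ gives (a). If $\mathcal L\ge\bar V-o_P(1)$, then $\bar v\le3\epsilon+o_P(1)$, which gives (b). ∎

## S.2 Proofs of Theorems 1 and 3

Theorem 2 describes the ideal responses $y_{ij}$. The next proposition passes from them to the columns of $\mathbf B$.

**Proposition S.2.** *Suppose Assumption 1 holds and $N/K\to\infty$. Let the $a_{ik}$ be independent Bernoulli$(p_{ik})$ variables satisfying (2). Put $Z_{ij}=\{k\in S_j:a_{ik}=0\}$. Let $\mathcal Z_j$ be nonrandom families of nonempty subsets of $S_j$. Assume that for each $\tau>0$ there is $c(\tau)>0$ such that eventually*
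$$\#\{j:S_j\cap\mathcal K\in\mathcal Z_j\}\ge c(\tau)J\quad\text{whenever }|\mathcal K|\ge\tau K.\tag{S.4}$$
*For an item with $\mathcal Z_j\ne\varnothing$, call $(i,j)$ a violation if either $y_{ij}=0$ and $Z_{ij}=\varnothing$, or $y_{ij}=1$ and $Z_{ij}\in\mathcal Z_j$. If a random two-parameter fit with $K$ columns has $o_P(NJ)$ violations, then $\operatorname{err}(\mathbf B,\mathbf A)=o_P(1)$.*

Write $P_N$ for the empirical distribution over subjects, and drop the index $i$ inside it.

**Lemma S.2.** *In this setting the following hold.*

*(a) Let $\mathcal M$ be a nonrandom family of $e^{o(NK)}$ binary $N\times K$ matrices. For $\mathbf B'\in\mathcal M$ put $Y_T=\prod_{m\in T}b'_m$. Then*
$$\max_{\mathbf B'\in\mathcal M}\sum_j\max_{T\subseteq[K]}\big[\delta^sP_N(Y_T=0)-P_N(Y_T=0,\ Z_j=\varnothing)\big]=o_P(J).$$

*(b) Put $\Xi(x,e)=\sum_j\sum_{Z\in\mathcal Z_j}\prod_{k\in Z}e_k\prod_{l\in S_j\setminus Z}x_l$. Uniformly in $i$,*
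$$\mathbb E\max_{e\in\{0,1\}^K}|\Xi(a_i,e)-\Xi(p_i,e)|=o(J).$$

**Proof of Proposition S.2.** Steps 1 and 2 relate the columns to the attributes. Step 3 finds a column of its own for almost every attribute. Step 4 shows that these columns are accurate.

Let $\bar P$ be the average of the laws of the $a_i$. Choose an integer $q\to\infty$ so slowly that $q\le K$, $q^2\lambda=o(D)$, and the following hold with probability tending to one:

- There are at most $e^{-2q}NJ$ violations.
- $|P_N-\bar P|\le e^{-q}$ on every event determined by at most $sq$ attributes.

The second property follows from Hoeffding's inequality, since $N/\log K\to\infty$. We work on these events and on those supplied by Lemma S.2, so each $o(\cdot)$ below is deterministic. Put
$$n=\lfloor q^{1/4}\rfloor,\qquad\eta=(q+1)e^{-q}+(1-\delta^s)^q.$$
Say that attribute $k$ *owns* column $m$ if $P_N(b_m=0,\ a_k=1)\le\eta$. Let $O_m$ be the set of owners. Call $m$ *broad* if $|O_m|\ge n$, and *narrow* otherwise.

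Consider only items with $\mathcal Z_j\ne\varnothing$. Discard the $o(J)$ items with more than $e^{-q}N$ violations. The others satisfy
$$P_N(y_j=0,\ Z_j=\varnothing)\le e^{-q}.\tag{S.5}$$

**Step 1.** Fix a narrow column $m$. Let $\mathcal J_m$ consist of the remaining items with $m\in T_j$ and $S_j\cap O_m=\varnothing$. We claim that $|\mathcal J_m|\le s^2q^2\lambda$.

Suppose $q$ of these items had disjoint supports. The event that all $q$ supports contain a zero has $P_N$-probability at most $(1-\delta^s)^q+e^{-q}$. By (S.5), $P_N(b_m=0)\le\eta$. Then every attribute would own $m$, which is impossible. A maximal disjoint family therefore supplies fewer than $sq$ attributes, none in $O_m$, that meet every support in $\mathcal J_m$.

Fix one such attribute $k$. No item of $\mathcal J_m$ has support $\{k\}$, since (S.5) would make $k$ an owner. If $q$ items containing $k$ had disjoint sets $S_j\setminus\{k\}$, the preceding calculation would again make $k$ an owner. Hence fewer than $sq$ other attributes meet all these sets, and at most $sq\lambda$ items of $\mathcal J_m$ contain $k$. The claim follows.

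Discard every $\mathcal J_m$, a total of $o(J)$ items. Now each narrow column in $T_j$ has an owner in $S_j$.

**Step 2.** Discard the items whose support contains two owners of the same narrow column. There are at most $Kn^2\lambda=o(J)$ of them. Discard also the items containing an attribute that owns more than $n^2$ narrow columns. There are at most $K/n$ such attributes, and so $o(J)$ such items. Call the remaining items *retained*.

A broad column has $P_N(b_m=0)\le n\eta+(1-\delta)^n+e^{-q}=o(1)$. Replace all narrow columns of $\mathbf B$ by ones. The resulting matrix has $o(NK)$ zeros, so it lies in a nonrandom family of size $e^{o(NK)}$. By Lemma S.2(a) and (S.5), only $o(NJ)$ pairs $(i,j)$ with $j$ retained have a zero in a broad column of $T_j$.

For retained $j$, call $(i,j)$ *normal* if all of the following hold:

- It is not a violation.
- Every broad column of $T_j$ equals 1 for subject $i$.
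- Every narrow column of $T_j$ that has an owner $k$ with $a_{ik}=1$ equals 1 for subject $i$.

A retained item uses at most $sn^2$ narrow columns. So the last property fails for a fraction at most $sn^3\eta=o(1)$ of the subjects. Thus only $o(NJ)$ pairs with $j$ retained are not normal.

**Step 3.** Call $m$ a *private* column of $k$ if $O_m=\{k\}$. Suppose that $\tau K$ attributes have no private column, for a fixed $\tau>0$. Define
$$w_k=\sum_{m\text{ narrow}:\ k\in O_m}(1-\delta)^{|O_m|-1}.$$
Since $h(1-\delta)^{h-1}\le1/\delta$ for integers $h\ge1$, we have $\sum_kw_k\le K/\delta$. So there is a set $\mathcal K$ of at least $\tau K/2$ attributes that have no private column and satisfy $w_k\le2/(\tau\delta)$. By (S.4), at least $c(\tau/2)J-o(J)$ retained items have $Z:=S_j\cap\mathcal K\in\mathcal Z_j$.

For such an item, let $\Omega_j$ be the event that $Z_{ij}=Z$ and that every narrow column owned by a member of $Z$ has an owner equal to 1. On $\Omega_j$, every narrow column of $T_j$ has an owner equal to 1, by Step 1. If $(i,j)$ were normal, we would have $y_{ij}=1$, a violation. So no subject in $\Omega_j$ gives a normal pair.

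Each narrow column owned by a member of $Z$ has $|O_m|-1\ge1$ further owners, all outside $S_j$. Harris's (1960) inequality states that increasing events are positively correlated under a product law. Apply it to the $\delta N$ subjects in (2), and use $1-x\ge e^{-x/\delta}$ for $0\le x\le1-\delta$. This gives
$$\bar P(\Omega_j)\ge\delta^{s+1}\exp\Big(-\sum_{k\in Z}w_k/\delta\Big)\ge\delta^{s+1}e^{-2s/(\tau\delta^2)}.$$
The event involves at most $s+sn^3\le sq$ attributes, so $P_N(\Omega_j)$ is also bounded away from zero. This contradicts Step 2. Hence all but $o(K)$ attributes have a private column. Choose one, $\pi(k)$, for each. These columns are distinct.

**Step 4.** Call the other $o(K)$ columns *spare*. There are $e^{o(NK)}$ matrices that equal 1 outside $o(K)$ columns. By Lemma S.2(a) and (S.5), only $o(NJ)$ pairs with $j$ retained have a zero in a spare column of $T_j$. By Step 1, every other column of $T_j$ is $\pi(l)$ for some $l\in S_j$.

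Set $e_{ik}=1$ if $\pi(k)$ is defined, $a_{ik}=0$ and $b_{i,\pi(k)}=1$. Otherwise set $e_{ik}=0$. Item $j$ contributes one to $\Xi(a_i,e_i)$ if $Z_{ij}\in\mathcal Z_j$ and $e_{ik}=1$ throughout $Z_{ij}$, and contributes zero otherwise. If a contributing pair were normal and had no zero in a spare column of $T_j$, it would have $y_{ij}=1$ and be a violation. Therefore $\sum_i\Xi(a_i,e_i)=o(NJ)$. Lemma S.2(b) gives $\sum_i\Xi(p_i,e_i)=o(NJ)$.

If $\sum_ke_{ik}\ge\tau K$, then (S.4) gives $\Xi(p_i,e_i)\ge\delta^sc(\tau)J$. This can hold for only $o(N)$ subjects. As $\tau$ is arbitrary, $\sum_{i,k}e_{ik}=o(NK)$. Errors in the other direction have frequency $P_N(b_{\pi(k)}=0,\ a_k=1)\le\eta$. Extending $\pi$ to a permutation completes the proof. ∎

**Proof of Theorem 1.** We first compute $V_j$. Fix $0<g(0)\le g(1)<1$. Boundary values of $g$ follow by shrinking. Using the box $R$ for a subject gives the value
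$$\mathbb E\,\ell(r_{ij},g(0))+W(R),\qquad W(R)=\mathbb E[\mathbb 1_R\,\psi],$$
where $\psi(a)=\mathbb E[\ell(r_{ij},g(1))-\ell(r_{ij},g(0))\mid a_i=a]$. The first term is at most $-H(r_{ij})$, and $\psi$ is nondecreasing.

A nonempty box fixes some attributes at 1 and some at 0. Dropping the constraints at 0 gives a conjunction $R^+$. By independence and monotonicity, $\mathbb E[\psi\mid R^+]\ge\mathbb E[\psi\mid R]$. If $R\ne R^+$, then also $\mathbb P(R^+)\ge\mathbb P(R)/(1-\delta)$. Hence
$$W(R^+)\ge(1+\delta)W(R)\quad\text{if }W(R)>0\text{ and }R\ne R^+.\tag{S.6}$$
The conjunction over $U$ has best value $-H(r_{ij})+I_j(U)$. This is attained by the conditional means, which are correctly ordered. It follows that
$$V_j=-H(r_{ij})+\max_{U\subseteq S_j}I_j(U).$$
The matrix $\mathbf A$ attains all the $V_j$, so Remark 3 applies.

*Sufficiency.* For $\gamma>0$ let $\mathcal Z_j=\{Z\subseteq S_j:\Delta_j(Z)\ge\gamma\}$. Suppose this family is nonempty, and let $(g,R)$ have value above $V_j-\delta\gamma/2$. Then $W(R)>\gamma/2$. By (S.6), $R$ must be a conjunction, say over $U$, since otherwise $R^+$ would have value above $V_j$. Moreover $I_j(U)>\max_{U'}I_j(U')-\gamma$, so $U$ meets every member of $\mathcal Z_j$. Such a box never produces a violation.

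A rule with violation probability $v$ therefore has value at most $V_j-\delta\gamma v/2$. So the violation indicator is a controlled defect. By Theorem 2(b), an approximate joint MLE has $o_P(NJ)$ violations for each fixed $\gamma$, and hence also for some sequence $\gamma\to0$.

Since $0\le\Delta_j\le1$, an average $J^{-1}\sum_j\Delta_j(\mathcal K)\ge2c$ forces $\Delta_j(\mathcal K)\ge c$ for at least $cJ$ items. Thus (1) implies (S.4) along this sequence. Proposition S.2 gives consistency.

*Necessity.* Suppose (1) fails. Along a subsequence there are sets $\mathcal K$ with $|\mathcal K|\ge\tau K$ and $\sum_j\Delta_j(\mathcal K)=o(J)$. Replace these columns of $\mathbf A$ by ones, and give each item its best conjunction avoiding $\mathcal K$. After shrinking, this fit has $\mathcal L\ge\bar V-o_P(1)$. By Theorem 2(a), it is an approximate joint MLE. Its error is at least $\tau\delta-o_P(1)$. ∎

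**Proof of Theorem 3.** Remark 3 and Theorem 2(b) give $y_{ij}=\prod_{k\in U_j}a^*_{ik}$ for all but $o_P(NJ)$ pairs. Apply Proposition S.2 to $\mathbf A^*$ with $\mathcal Z_j=\{Z\subseteq S_j:Z\cap U_j\ne\varnothing\}$. Condition (S.4) holds with $c(\tau)=\tau\delta/s$. ∎

## S.3 Proofs of the Remaining Statements

**Proof of Corollary 1.** Fix an item. By Chebyshev's inequality, with probability $1-o(1)$ each of its attributes lies in at most $2sD$ other supports. Each of its pairs lies in at most $s^2D/K$ other supports in expectation, and hence in at most $D/\sqrt K$ with probability $1-o(1)$. Deleting $o_P(J)$ items therefore gives Assumption 1 with $\lambda=1+D/\sqrt K$.

A fixed set of at least $\tau K$ attributes contains a given support with probability at least $(\tau/2)^s$ for large $K$. Since $J/K\to\infty$, Hoeffding's inequality and a union bound over $2^K$ sets give coverage. Apply Remark 1 and Theorem 1 conditionally on the design. ∎

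**Proof of Proposition 1.** Measure each item's log-likelihood relative to its best constant fit. With $\mathbf B=\mathbf A$, a single-attribute item gains $0.1927$ in the limit. A disjunctive item gains $0.0507$ from $a_1$ or $a_2$, and $0.0176$ from $a_1a_2$. The best average gain is thus below $0.122$.

With the columns $(a_1,\ a_1\vee a_2)$, the three item types gain $0.1927$, $0.0633$ and $0.1470$. The average exceeds $0.137$.

For any $\mathbf B$, an item's gain is at most the largest empirical mutual information among its four possible conjunctions. Mutual information is uniformly continuous in the $2\times2$ table. So for small $c$, with probability tending to one, all matrices with error below $c$ have average gain below $0.13$. ∎

**Proof of Corollary 2.** A binary function of $a_{ik}$ is $a_{ik}$, $1-a_{ik}$ or a constant. By the closure assumption, each $g\circ h_i$ equals $g'(a_{i,T})$ for some $g'\in\mathcal G$ and $T\in S_j^t$. Subjects are identically distributed, so $V_j$ is the supremum over these functions. Theorem 2(a) and Remark 3 give the first claim.

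If a rule has value within $\gamma\epsilon$ of $V_j$, then all but $\epsilon N$ of the functions $g\circ h_i$ have value within $\gamma$ of $V_j$. So the defect $|g(y)-\theta_j^*|$ is controlled, and Theorem 2(b) applies. ∎

**Proof of Corollary 3.** Hoeffding's inequality over $2^{NK}(2K)^J$ choices gives, uniformly in $\mathbf B$,
$$\sum_j\max_m\big|\widehat{\operatorname{Cov}}(r_j-\theta_j,\ b_m)\big|=o_P(J).$$
We may therefore discard $o_P(J)$ items and assume that this maximum is below $\beta/4$ for the rest. Sample covariances among the $\theta_j$ and the $a_k$ converge uniformly, since each involves at most $2s$ attributes.

By Theorem 1, all but $o_P(K)$ columns are uniformly within $o_P(1)$ of their attributes. These columns are screened correctly, because $\operatorname{Cov}(\theta_j,a_k)=0$ for $k\notin S_j$. The other attributes occur in $o_P(J)$ supports.

Consider an inaccurate column $m$. Suppose $n$ items with disjoint supports have $\widehat{\operatorname{Cov}}(\theta_j,b_m)>\beta/4$. The average of their $\theta_j$ has sample variance at most $1/n+o_P(1)$, so Cauchy–Schwarz gives $n=O(\beta^{-2})$. A maximal disjoint family then shows that $m$ is selected by $O(D)$ items. The inaccurate columns together affect $o_P(J)$ rows. ∎

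**Proof for Example 3.** Let a box have sides of measures $x,x'$, mass $m=xx'$, and mean $\zeta=\mathbb E[u_k+u_l-1\mid R]$. Its best gain over a constant fit is zero if $\zeta\le0$. Otherwise the gain is
$$m\Psi(c\zeta)+(1-m)\Psi\Big(\frac{cm\zeta}{1-m}\Big),$$
where $\Psi(z)=\log2-H(\text{Bernoulli}(1/2+z))=2z^2+O(z^4)$. This is strictly increasing in $\zeta$. Also $\zeta\le1-(x+x')/2\le1-\sqrt m$, with equality only for upper intervals of equal length.

For such intervals, the gain divided by $2c^2$ converges in $C^2[0,1]$ to $x^2(1-x)/(1+x)$ as $c\to0$. This function has a unique, nondegenerate maximum at $(\sqrt5-1)/2$. So for small $c$ the optimal length $x_c$ is unique and converges to that number.

A nearly optimal box has $m$ close to $x_c^2$ and nearly attains both inequalities for $\zeta$. It is therefore close in measure to the optimal box. The value of a rule is an average of values of boxes, so the defect is controlled as in Corollary 2. Apply Theorem 3 with $U_{(k,l)}=\{k,l\}$. ∎

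**Proof for Example 4.** Describe a rule by $g$ and the distribution of boxes in each half. Allowing all such distributions gives a compact set, on which the value is upper semicontinuous.

An optimal rule beats every constant fit, and its $g$ consists of conditional means. The overall success rate is at most $0.725$, so $0.2\le g(0)\le0.725$ and $g(0)<g(1)\le0.8$. Including a pattern $a$ in the box gains a positive multiple of $\theta(a)-\vartheta$. Here $\vartheta$ is the average of the logistic function over $[\operatorname{logit}g(0),\operatorname{logit}g(1)]$. Thus $0.2<\vartheta\le\vartheta_0$ for an absolute constant $\vartheta_0<0.8$. For small $\epsilon$, only the pattern $(0,0)$ has negative gain.

A box that omits $(0,0)$ also omits $(0,1)$ or $(1,0)$. In the second half this saves $O(\epsilon^2)$ and loses order $\epsilon$, so the full box is uniquely best there. In the first half the only candidates are the full box and $\{a_k=1\}$. The full box cannot be optimal there too, since a constant fit would then be optimal.

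The optimal boxes are therefore unique, and compactness shows that the defect is controlled. Apply Theorem 3 with $U_{(k,l)}=\{k\}$, taking $a^*_{ik}=a_{ik}$ in the first half and $a^*_{ik}=1$ in the second. ∎

**Proof of Corollary 4.** Changing one attribute changes $J^{-1}\sum_j\theta_j$ by at most $C/K$. By the Efron–Stein inequality, the proportion of correct answers has conditional variance $O(1/K)$ given $z_i$. Differentiating and using monotonicity gives
$$\frac{d}{dz}\mathbb E[\theta_j\mid z]\ge\delta^s\big(\theta_j(\mathbf 1)-\theta_j(\mathbf 0)\big).$$
By coverage, the conditional mean score has slope bounded away from zero.

For fixed $G$, grouping by score and grouping by $z_i$ therefore differ for $o_P(N)$ subjects. Let $G\to\infty$ so slowly that they differ for $o_P(N/G)$ subjects and $N/(GK)\to\infty$. We may also require that, with probability tending to one, all $z_i$ in the $\nu$th ability group lie within $2/G$ of $\nu/G$, for every $\nu$.

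Couple that ability group with an independent and identically distributed sample whose mastery probabilities are $p_k(\nu/G)$. This changes an expected fraction $O(1/G)+o(1)$ of its attributes and responses. After matching subjects, the $\nu$th score group differs in an $o_P(1)$ fraction from a sample satisfying Assumption 2. Remark 1 and Theorem 1 apply along every sequence of indices $\nu$. So the expected error tends to zero uniformly in $\nu$.

For the second claim, Corollary 3 applies in each group, since these alterations affect its first display by only $o_P(J)$. After relabeling, let $\sigma$ be the remaining permutation between a group and the first group. Then $\sigma(S_j)=S_j$ for all but $o_P(J)$ items. If $\sigma$ moves $\tau K$ attributes, coverage gives $cJ$ supports that contain a moved attribute. At most $\lambda K=o(J)$ supports contain both a moved $k$ and $\sigma(k)$. Hence $\sigma$ moves $o_P(K)$ attributes, uniformly over groups. ∎

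## S.4 Proofs of Technical Lemmas

**Proof of Lemma S.1.** We reveal a small random set of variables in order to remove dependence, following Montanari (2008) and Raghavendra and Tan (2012). Brandão and Harrow (2016) use this device for product approximations on graphs of high degree. The observation that a sparse random set contains one of many disjoint small sets is used as in Katz and Trevisan (2000).

Index $x=(u,b)$ by the disjoint union of $[K]$ and $[K']$. Let $E_j=S_j\sqcup T_j$, which has size at most $w=s+t$. Take an integer $L\ge1$ and $\rho>0$ with $\rho L\le1/2$. Put $n=\lceil\rho^{-w}\rceil\ge2$.

*Sunflowers.* A sunflower is a family of sets whose pairwise intersections all equal one set, its kernel. The members minus the kernel are its petals. Erdős and Rado (1960) proved that more than $h!(n-1)^h$ distinct sets of size $h$ contain a sunflower with $n$ members. Pad each $E_j$ to size $w+1$ with elements used nowhere else. It follows that any more than $f=(w+1)!\,n^{w+1}$ of the $E_j$ contain such a sunflower.

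Fix a value $\xi$ of $X$. For each $k$, split the items containing $k$ into sunflowers of size $n$ and at most $f$ leftover items. Call an item *regular* if it is never left over. At most $fK$ items are not regular. Let $F_{jk}$ be the kernel of the sunflower at $k$ that contains $j$. It contains $k$. It contains no other trait, because two supports in a batch share at most one.

*Revealed variables.* Independently of $(x,X)$, let $P_0=\varnothing$, and form $P_{l+1}$ by adding to $P_l$ a fresh random set that includes each index independently with probability $\rho$. In the information quantities below the sets are fixed, and $\mathbb E$ averages over them. Put
$$\iota_k=\mathbb E\,I\big(u_k;\,X,x_{P_L\setminus\{k\}}\big).$$
For a fixed $P$, write $u_P,b_P$ for the two parts of $x_P$. Independence of the traits gives
$$\sum_{k\notin P}I(u_k;X,x_P)\le I(u_{[K]\setminus P};X,b_P\mid u_P)\le I(u;X)+H(b_P).$$
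The event $k\notin P_L$ has probability at least $1/2$ and is independent of $P_L\setminus\{k\}$. Hence
$$\sum_k\iota_k\le2\big(I(u;X)+\rho LCK\big).\tag{S.7}$$

*Kernels become independent of petals.* Write $I_\xi$ for information given $X=\xi$. For a sunflower at $k$ with kernel $F$, define $\Pi_l=\mathbb E\,I_\xi(x_F;x_{P_l\setminus\{k\}})$. Then $\Pi_0=0$ and
$$\Pi_L\le t+\mathbb E\,I_\xi(u_k;x_{P_L\setminus\{k\}}).$$
The petals are disjoint. So the fresh set contains them independently, each with probability at least $\rho^w$. Thin these events to have probability exactly $\rho^w$. With probability at least $1-e^{-1}>1/2$ one of them occurs, and a uniform choice among those that occur is uniform over the $n$ petals. The chain rule therefore gives
$$\Pi_{l+1}-\Pi_l\ge\frac1{2n}\sum_{j\text{ in the sunflower}}\mathbb E\,I_\xi\big(x_F;x_{E_j\setminus F}\mid x_{P_l\setminus\{k\}}\big).$$
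Let $P=P_l$, with $l$ uniform on $\{0,\dots,L-1\}$. There are at most $d/n$ sunflowers at each $k$. Summing over them and averaging also over $\xi$ yields
$$\mathbb E\sum_{j\text{ regular}}\ \sum_{k\in S_j}I_\xi\big(x_{F_{jk}};x_{E_j\setminus F_{jk}}\mid x_{P\setminus\{k\}}\big)\le\frac{2d}L\Big(tK+\sum_k\iota_k\Big).\tag{S.8}$$

*Comparison with separable maps.* Fix $\xi$, $P$ and a regular item with $S_j\cap P=\varnothing$. List $S_j=\{k_1,\dots,k_h\}$. Partition $E_j$ into the blocks
$$F'_r=F_{jk_r}\setminus\bigcup_{r'<r}F_{jk_{r'}}\quad(1\le r\le h)$$
and a final block containing the remaining columns. The only trait in $F'_r$ is $k_r$. All later blocks are disjoint from $F_{jk_r}$.

Compare the law of $(x_P,x_{E_j})$ given $X=\xi$ with the following law. Draw $x_P$ as before, and then draw the blocks independently. In block $r$, draw $u_{k_r}$ from $\mu_{k_r}$, and draw the columns from their original conditional law given $(\xi,x_P,u_{k_r})$. Draw the final block from its conditional law given $(\xi,x_P)$.

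Represent the draws of the columns by independent uniform variables. Once these and $x_P$ are fixed, each column is a function of one trait, and $u_{S_j}$ has its original product law. So $\psi_j$ has mean at most $\psi_j^*$ under the comparison law.

By the chain rule, the Kullback–Leibler divergence of the original law from the comparison law is at most
$$\sum_{k\in S_j}\Big[I_\xi\big(x_{F_{jk}};x_{E_j\setminus F_{jk}}\mid x_P\big)+\mathbb E_{x_P\mid\xi}\operatorname{KL}\big(\operatorname{Law}(u_k\mid\xi,x_P)\,\big\|\,\mu_k\big)\Big].$$
The second term averages over $\xi$ to $I(u_k;X,x_P)$. On the event $k\notin P$, this contributes at most $\iota_k$ in expectation. By (S.7) and (S.8), the expected sum of the divergences over these items is at most
$$\frac{2dtK}L+3d\sum_k\iota_k\le dK\Big(\frac{2t}L+6\rho LC+\frac{6I(u;X)}K\Big).$$
At most $\rho LdK$ items meet $P$ in expectation. Pinsker's inequality and Cauchy–Schwarz now give
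$$\mathbb E\sum_j(\psi_j-\psi_j^*)\le dK\Big(\sqrt{t/L+3\rho LC+3I(u;X)/K}+\rho L+f/d\Big).$$
Choose $L$ large, then $\rho$ small, and finally $d$ large. ∎

**Proof of Lemma S.2.** We use the following consequence of Hoeffding's lemma. Consider $M$ sums, each of $n$ independent centered terms whose ranges have length at most $R$. Their expected maximum is at most $R\sqrt{n\log M}$.

(a) Greedily split the items into at most $sCD$ classes with disjoint supports. A class has at most $K$ items, and its indicators $\mathbb 1\{Z_{ij}=\varnothing\}$ are independent with means at least $\delta^s$. There are at most $|\mathcal M|2^{K^2}=e^{o(NK)}$ choices of $\mathbf B'$ and of the sets $T_j$ in a class. Hence, uniformly over classes,
$$\mathbb E\max\sum_i\sum_{j\text{ in the class}}(1-Y_{i,T_j})\big[\mathbb P(Z_{ij}=\varnothing)-\mathbb 1\{Z_{ij}=\varnothing\}\big]=o(NK).$$
Sum over the classes and divide by $N$. The quantity in (a) is nonnegative, as $T=\varnothing$ shows, so Markov's inequality applies.

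(b) This is a Maurey-type sampling argument; see Briët and Gopi (2020) for related width bounds. Drop the index $i$. Telescoping each product gives
$$\Xi(a,e)-\Xi(p,e)=\sum_l(a_l-p_l)f_l(a,e),\qquad f_l=\sum_{j:\,l\in S_j}f_{jl}.$$
Here $0\le f_{jl}\le2^s$, and $f_{jl}$ depends only on $(a_k,e_k)$ for $k\in S_j\setminus\{l\}$.

Fix $(a,e)$ and $\rho\in(0,1/3)$. Let $P$ contain each attribute independently with probability $\rho$, and set
$$\tilde f_l=\sum_{j:\,l\in S_j}f_{jl}\,\rho^{-(|S_j|-1)}\,\mathbb 1\{S_j\setminus\{l\}\subseteq P\}.$$
This is unbiased for $f_l$. Each term is correlated with at most $s\lambda$ terms, so its variance is at most $CDs\lambda4^s\rho^{-2s}=o(D^2)$. By Markov's inequality, some $P$ has $|P|\le3\rho K$ and $\sum_l|f_l-\tilde f_l|=o(J)$, uniformly in $(a,e)$. Truncating $\tilde f_l$ at $2^sCD$ does not increase this error.

The vector $\tilde f$ is determined by $(P,a_P,e_P)$. It therefore belongs to a nonrandom set of at most $\exp\{O(K\rho\log(1/\rho))\}$ vectors. Applying the maximal inequality to these vectors and their negatives gives
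$$\mathbb E\max_e|\Xi(a,e)-\Xi(p,e)|\le o(J)+O\big(J\sqrt{\rho\log(1/\rho)}\big).$$
Letting $\rho\to0$ completes the proof. ∎
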